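\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the PAC Bound for Multi-task Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MtFEEL algorithm of Mahara, Shruti, Bharath and Murthy rests on a Probably Approximately Correct (PAC) bound for personalised federated learning. As printed, this bound is false: its penalty contains $1/n_j^2$ where $1/n_j$ is needed, $n_j$ being the sample size of device $j$. In this paper, the bound is proved with that one correction, for all parameter values and with every constant unchanged. The corrected square-root term cannot be reduced by any constant factor. The proof is a single induction over the samples, based on Hoeffding's lemma and followed by Markov's inequality. It needs (i) no appeal to McDiarmid's inequality, (ii) no ghost sample, and (iii) no sample-swapping argument. When the failure probability is at most $1/e$, an equally short ending also removes the $\epsilon$-cover, from both the proof and the bound.
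\end{abstract}

\section{Introduction}
In personalised Federated Learning (FL), each device seeks its own model but holds little data. It can compensate by borrowing the empirical losses of similar devices. The main result of Mahara \emph{et al.} \cite[Theorem 1]{mtfeel} bounds the true loss of such a scheme by its weighted empirical loss, a Rademacher complexity, a penalty involving the discrepancies between devices, and a covering error. Their algorithm is designed by minimising this bound. The bound and its proof are the subject of this paper. The convergence analysis in \cite{mtfeel} is not considered.

\subsection{Related Work and Motivation}
The proof in \cite{mtfeel} adapts that of Mohri, Sivek and Suresh \cite[Theorem 2]{mohri}, which extends the classical Rademacher bounds \cite{kp,bm}. After the discrepancies are split off, it has three stages. McDiarmid's inequality \cite{mcdiarmid} is applied to a supremum over all the models. A union bound is taken over a cover of the mixture weights. Finally, the expected supremum is bounded by drawing a ghost sample and swapping its points with the real ones. A ghost sample is also used for a bound of the same form in \cite{tf25}.

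Earlier multi-task bounds with weighted empirical losses are due to Pentina and Lampert \cite{pentina} and Shui \emph{et al.} \cite{shui}. For the full simplex of mixture weights, the cover can be avoided at a cost logarithmic in the number of devices. See \cite[Theorem 10]{mohri} and, in PAC-Bayes form, \cite{tf26}.

Each stage of the proof in \cite{mtfeel} needs repair. (i) The squared differences in McDiarmid's inequality are summed over devices rather than over samples, which makes the printed statement false. (ii) The union bound gives the penalty at a centre of the cover, while the theorem claims it at an arbitrary mixture. (iii) Swapping a sample changes the sign of its terms for all the models at once, while the complexity has a separate sign for each model. The proof given here counts the samples correctly, and the other two difficulties do not arise in it.

\subsection{Contributions of the paper}
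The corrected bound is Theorem~\ref{thm:main}. Its proof merges concentration and symmetrisation. The induction that ordinarily proves McDiarmid's inequality is started from twice the Rademacher complexity instead of from the mean. Symmetrisation then reduces to the identity
\begin{equation}\label{eq:mid}
g+\bar f-f=\tfrac12(g+2\bar f)+\tfrac12(g-2f).
\end{equation}
This gives one nonnegative random variable of small mean for each device. These variables do not depend on the mixture, and the theorem follows from Markov's inequality for their weighted averages. Their plain average gives Theorem~\ref{thm:free}, a stronger bound at all the usual confidence levels, with neither a covering number nor the number of devices inside the logarithm.

Several ingredients are borrowed. The discrepancy step and the use of a cover come from \cite{mtfeel,mohri}. The statement of Proposition~\ref{prop:mgf} is classical, as is the iteration of Hoeffding's lemma \cite{hoeffding,mcdiarmid}. Replacing unseen samples by doubled, randomly signed terms is the idea behind the random playout relaxations of Rakhlin, Shamir and Sridharan \cite{rss} in online learning. Symmetrisation by induction over the samples appears, with a ghost sample, in \cite{mp}. Averaging dependent nonnegative variables before applying Markov's inequality is the standard way of merging e-values \cite{vw}.

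Section~\ref{sec:model} fixes the notation. The two bounds are stated in Secs.~\ref{sec:main} and~\ref{sec:free}, and Sec.~\ref{sec:sharp} shows that the correction is necessary. The complete proof of Theorem~\ref{thm:main} occupies Appendices~\ref{app:main} and~\ref{app:mgf}.

\section{System Model}\label{sec:model}
The setting is that of \cite{mtfeel}. There are $N$ devices. Device $j$ holds a sample $S_j=\{(\bm x_{ji},y_{ji})\}_{i=1}^{n_j}$ drawn i.i.d.\ from a distribution $\mathcal D_j$, and the samples $\bm S=(S_1,\ldots,S_N)$ are independent. A vector $\bm w\in\R^d$ specifies a predictor $h_{\bm w}$, which is scored by a nonnegative loss $l$. Its true and empirical losses at device $j$ are
\[
\mathcal L_j(\bm w):=\E_{(\bm x,y)\sim\mathcal D_j}\,l(h_{\bm w}(\bm x),y),\qquad
\hat{\mathcal L}(\bm w,S_j):=\frac1{n_j}\sum_{i=1}^{n_j}l(h_{\bm w}(\bm x_{ji}),y_{ji}).
\]
Let $\Delta_N$ be the probability simplex. Device $k$ has a model $\bm w_k$ and importance coefficients $\bm\alpha_k=(\alpha_{k1},\ldots,\alpha_{kN})\in\Delta_N$. The devices are weighted by a mixture $\bm\lambda$ from a nonempty set $\bm\Lambda\subseteq\Delta_N$. With $W=(\bm w_1,\ldots,\bm w_N)$ and $\bm\alpha=(\bm\alpha_1,\ldots,\bm\alpha_N)$, the quantities to be compared are
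\[
\Phi_{W,\bm\lambda}:=\sum_{k=1}^N\lambda_k\mathcal L_k(\bm w_k),\qquad
\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S):=\sum_{k,j=1}^N\lambda_k\alpha_{kj}\hat{\mathcal L}(\bm w_k,S_j).
\]
As usual, suprema over models are assumed to be measurable. Logarithms are natural.

\section{Main Result - I}\label{sec:main}
The bound involves three notions, all taken from \cite{mtfeel}.

\begin{definition}\label{def:rad}
(\textbf{Weighted Rademacher complexity}) Let $\sigma_{kj,i}$ be independent uniform signs, independent of $\bm S$. Then
\[
\mathcal R_{\bm\lambda}:=\E\Bigg[\sup_{W,\bm\alpha}\sum_{k,j=1}^N\frac{\lambda_k\alpha_{kj}}{n_j}\sum_{i=1}^{n_j}\sigma_{kj,i}\,l(h_{\bm w_k}(\bm x_{ji}),y_{ji})\Bigg],\qquad
\mathcal R_{\bm\Lambda}:=\sup_{\bm\lambda\in\bm\Lambda}\mathcal R_{\bm\lambda}.
\]
\end{definition}

\begin{definition}
(\textbf{Minimum $\epsilon$-cover}) $\bm\Lambda_\epsilon$ denotes a smallest set of centres $\bm v$ whose balls $\{\bm\lambda\in\bm\Lambda:\|\bm\lambda-\bm v\|_1<\epsilon\}$ cover $\bm\Lambda$.
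\end{definition}

\begin{definition}
(\textbf{Discrepancy}) $d_{kj}:=\sup_{\bm w}|\mathcal L_k(\bm w)-\mathcal L_j(\bm w)|$.
\end{definition}

\begin{theorem}\label{thm:main}
\textbf{(PAC bound)} Suppose that $0\le l\le M$, where $M>0$. Fix $\bm\alpha$, $\epsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $W$ and all $\bm\lambda\in\bm\Lambda$,
\begin{equation}\label{eq:main}
\Phi_{W,\bm\lambda}\le\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)+2\mathcal R_{\bm\Lambda}+M\,\mathtt{Pen}(\bm\lambda,\bm\alpha)+MN\epsilon,
\end{equation}
where
\begin{equation}\label{eq:pen}
\mathtt{Pen}(\bm\lambda,\bm\alpha):=\sqrt{\frac N2\sum_{k,j=1}^N\frac{(\lambda_k\alpha_{kj})^2}{n_j}\log\frac{|\bm\Lambda_\epsilon|}{\delta}}+\frac1M\sum_{k,j=1}^N\lambda_k\alpha_{kj}d_{kj}.
\end{equation}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:main}. \qed

This is \cite[Theorem 1]{mtfeel} with $n_j$ in place of $n_j^2$ in \eqref{eq:pen}. The statement in \cite{mtfeel} leaves its quantifiers implicit. Those above are the ones in its proof, which fixes $\bm\alpha$, takes a supremum over $W$ and covers $\bm\Lambda$.

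The proof rests on the following estimate, in which the suprema are over $\bm w\in\R^d$.

\begin{prop}\label{prop:mgf}
Let $f_1,\ldots,f_m$ be independent random functions of $\bm w$ with $0\le f_i\le c_i$ for constants $c_i$, and let $\bar f_i(\bm w):=\E f_i(\bm w)$. Let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs, independent of the $f_i$. Put $\psi:=\sup\sum_i(\bar f_i-f_i)$ and $r:=\E\sup\sum_i\sigma_if_i$. Then, for every $\theta\ge0$,
\[
\E\,e^{\theta(\psi-2r)}\le\exp\Big(\frac{\theta^2}{8}\sum_{i=1}^mc_i^2\Big).
\]
\end{prop}
\emph{Proof:} See Appendix~\ref{app:mgf}. \qed

\section{Main Result - II}\label{sec:free}
At all the usual confidence levels, the factor $N$ under the square root in \eqref{eq:pen} already pays for uniformity in $\bm\lambda$, and the cover can be dropped.

\begin{theorem}\label{thm:free}
\textbf{(PAC bound without a cover)} Suppose that $0\le l\le M$, where $M>0$. Fix $\bm\alpha$ and $\delta\in(0,1/e]$. With probability at least $1-\delta$, for all $W$ and all $\bm\lambda\in\bm\Lambda$,
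\begin{equation}\label{eq:free}
\Phi_{W,\bm\lambda}\le\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)+2\mathcal R_{\bm\Lambda}+\sum_{k,j}\lambda_k\alpha_{kj}d_{kj}+M\sqrt{\frac N2\sum_{k,j}\frac{(\lambda_k\alpha_{kj})^2}{n_j}\log\frac1\delta}.
\end{equation}
\end{theorem}
\emph{Proof:} See Appendix~\ref{app:free}. \qed

Applied with $\delta/|\bm\Lambda_\epsilon|$ in place of $\delta$, this implies Theorem~\ref{thm:main} whenever $\delta\le1/e$ or $|\bm\Lambda_\epsilon|\ge3$. It also gives a guarantee when $\bm\alpha$ is learned from the data, as it is in the MtFEEL algorithm. The square root then grows by a factor of at most $\sqrt N$.

\begin{corollary}\label{cor:alpha}
Let $\beta_j:=\sum_k\lambda_k\alpha_{kj}$. If the sum under the square root in \eqref{eq:free} is replaced by $\sum_j\beta_j^2/n_j$, then Theorem~\ref{thm:free} holds simultaneously for all $\bm\alpha$ as well.
\end{corollary}
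\emph{Proof:} See Appendix~\ref{app:free}. \qed

\section{Necessity of the Correction}\label{sec:sharp}
The printed bound fails already for one device. Let every $h_{\bm w}$ be the constant $0$, let the labels be fair bits, and use the $0$--$1$ loss. The true loss is $1/2$, and $\mathcal R_{\bm\Lambda}=d_{11}=0$. Take $n_1=100$, $\delta=0.1$ and $\epsilon=0.001$. The printed bound asserts that the empirical loss is at least $0.488$ with probability at least $0.9$. However, $100$ fair bits contain at most $48$ ones with probability about $0.38$. The next result shows that the failure occurs for every $N$, and that the constant in the corrected term is optimal.

\begin{prop}\label{prop:sharp}
For every $N\ge1$ and $c\in(0,1)$, Theorem~\ref{thm:main} becomes false if the square root in \eqref{eq:pen} is multiplied by $c$. It also becomes false if $n_j$ is replaced there by $n_j^2$. Both failures occur for a single fixed choice of $W$, $\bm\lambda$ and $\bm\alpha$.
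\end{prop}
\emph{Proof:} See Appendix~\ref{app:sharp}. \qed

\section{Conclusions}
The PAC bound behind MtFEEL was shown to need $1/n_j$ in place of $1/n_j^2$. With this correction, it was derived from one induction over the samples and Markov's inequality. For $\delta\le1/e$, both of its covering terms were shown to be unnecessary.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $t>0$. For each $k$, let $\psi_k$ and $r_k$ be the quantities of Proposition~\ref{prop:mgf} for the functions $f_{ji}(\bm w):=\frac{\alpha_{kj}}{n_j}\,l(h_{\bm w}(\bm x_{ji}),y_{ji})$, one for each sample, with $c_{ji}:=M\alpha_{kj}/n_j$. Thus $\psi_k=\sup_{\bm w}\sum_j\alpha_{kj}[\mathcal L_j(\bm w)-\hat{\mathcal L}(\bm w,S_j)]$. Put
\[
b_k:=M\sqrt{\frac t2\sum_j\frac{\alpha_{kj}^2}{n_j}},\qquad X_k:=\frac{\psi_k-2r_k}{b_k},\qquad Y_k:=e^{2t(X_k-1)}.
\]
Since $\sum_{j,i}c_{ji}^2=2b_k^2/t$, Proposition~\ref{prop:mgf} with $\theta=2t/b_k$ gives
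\begin{equation}\label{eq:Y}
\E Y_k\le e^{-t}.
\end{equation}
By the definitions of $d_{kj}$ and $\psi_k$, one has $\mathcal L_k(\bm w_k)\le\sum_j\alpha_{kj}[\hat{\mathcal L}(\bm w_k,S_j)+d_{kj}]+\psi_k$. Also $\sum_k\lambda_kr_k\le\mathcal R_{\bm\lambda}$, because the models $\bm w_k$ in Definition~\ref{def:rad} vary separately. Hence, for all $W$ and all $\bm\lambda\in\bm\Lambda$,
\begin{equation}\label{eq:red}
\Phi_{W,\bm\lambda}\le\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)+2\mathcal R_{\bm\Lambda}+\sum_{k,j}\lambda_k\alpha_{kj}d_{kj}+\sum_k\lambda_kb_kX_k.
\end{equation}

Now take $t=\log(|\bm\Lambda_\epsilon|/\delta)$, and round each ball of the cover down to its coordinatewise infimum $\bm u\ge0$. Two probability vectors within $\ell_1$-distance $2\epsilon$ differ by at most $\epsilon$ in each coordinate, so $0\le\lambda_k-u_k\le\epsilon$ throughout the ball. By \eqref{eq:Y} and Markov's inequality, $\sum_ku_kb_kY_k\le\sum_ku_kb_k$ fails with probability at most $\delta/|\bm\Lambda_\epsilon|$ (and never if $\bm u=0$). With probability at least $1-\delta$, it therefore holds for every ball.

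On that event, $Y_k\ge1+2t(X_k-1)$ gives $\sum_ku_kb_kX_k\le\sum_ku_kb_k$. Moreover $b_kX_k\le M$, since $\psi_k\le M$ and $r_k\ge0$. For any $\bm\lambda\in\bm\Lambda$, using a ball that contains it,
\[
\sum_k\lambda_kb_kX_k\le\sum_ku_kb_k+MN\epsilon\le\sqrt{N\sum_k\lambda_k^2b_k^2}+MN\epsilon,
\]
where the last step uses $\bm u\le\bm\lambda$ and the Cauchy--Schwarz inequality. This square root is $M$ times the one in \eqref{eq:pen}, so \eqref{eq:red} yields \eqref{eq:main}. \qed

\section{Proof of Proposition~\ref{prop:mgf}}\label{app:mgf}
Hoeffding's lemma \cite{hoeffding} states that $\E e^{\theta V}\le e^{\theta\E V+\theta^2c^2/8}$ whenever $V$ takes values in an interval of length $c$. Interpolate between $H_0=2r$ and $H_m=\psi$ by
\[
H_i:=\E\Big[\sup\Big\{\sum_{s\le i}(\bar f_s-f_s)+2\sum_{s>i}\sigma_sf_s\Big\}\;\Big|\;f_1,\ldots,f_i\Big].
\]
For any fixed bounded function $g$, the identity \eqref{eq:mid} and the inequality $\sup(g+2\bar f_i)\le\E\sup(g+2f_i)$ give
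\[
\E\sup(g+\bar f_i-f_i)\le\tfrac12\E\sup(g+2f_i)+\tfrac12\E\sup(g-2f_i)=\E\sup(g+2\sigma_if_i).
\]
Take $g$ to be the sum of the terms with $s\ne i$ inside the braces, which is independent of $(f_i,\sigma_i)$. Averaging over the terms with $s>i$ shows that $\E[H_i\mid f_1,\ldots,f_{i-1}]\le H_{i-1}$.

With $f_1,\ldots,f_{i-1}$ fixed, changing $f_i$ moves the expression in braces by at most $c_i$ at every $\bm w$. So $H_i$ ranges over an interval of length at most $c_i$, and Hoeffding's lemma gives
\[
\E\big[e^{\theta H_i}\mid f_1,\ldots,f_{i-1}\big]\le e^{\theta H_{i-1}+\theta^2c_i^2/8}.
\]
Applying this for $i=m,\ldots,1$ proves the proposition. \qed

\section{Proofs of Theorem~\ref{thm:free} and Corollary~\ref{cor:alpha}}\label{app:free}
Use \eqref{eq:Y} and \eqref{eq:red} with $t=\log(1/\delta)\ge1$. By Markov's inequality, $\frac1N\sum_kY_k\le1$ with probability at least $1-\delta$. On this event, the convexity of $z\mapsto z^t$ on $[0,\infty)$ and the inequality $x_+:=\max\{x,0\}\le e^{x-1}$ give
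\[
\Big(\frac1N\sum_k(X_k)_+^2\Big)^t\le\frac1N\sum_k(X_k)_+^{2t}\le\frac1N\sum_kY_k\le1.
\]
By the Cauchy--Schwarz inequality, $\sum_k\lambda_kb_kX_k\le\sqrt{N\sum_k\lambda_k^2b_k^2}$ for all $\bm\lambda\in\Delta_N$ at once. Inserting this in \eqref{eq:red} proves Theorem~\ref{thm:free}. \qed

For the corollary, note that the supremum in Definition~\ref{def:rad} splits into a $\bm\lambda$-average of $N$ identically distributed suprema. So $\mathcal R_{\bm\lambda}$ is the same for all $\bm\lambda\in\Delta_N$. Put $Z_j:=\sup_{\bm w}[\mathcal L_j(\bm w)-\hat{\mathcal L}(\bm w,S_j)]$. Apply Theorem~\ref{thm:free} to the whole simplex with $\bm\alpha$ the identity matrix, and take the supremum over $W$. With probability at least $1-\delta$,
\[
\sum_j\beta_jZ_j\le2\mathcal R_{\bm\Lambda}+M\sqrt{\frac N2\sum_j\frac{\beta_j^2}{n_j}\log\frac1\delta}\qquad\text{for all }\bm\beta\in\Delta_N.
\]
For every $W$, $\bm\lambda$ and $\bm\alpha$, the definitions give $\Phi_{W,\bm\lambda}-\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)\le\sum_{k,j}\lambda_k\alpha_{kj}(d_{kj}+Z_j)$. Choosing $\beta_j=\sum_k\lambda_k\alpha_{kj}$ proves the corollary. \qed

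\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let the predictors be the two constants $0$ and $1$, let all the labels be independent fair bits, and use the $0$--$1$ loss with $M=1$. Take $n_j=n$, $\alpha_{kj}=1/N$ and $\epsilon=1/n$, and let $\bm\Lambda$ contain only the uniform mixture. Then $\Phi_{W,\bm\lambda}=1/2$, $d_{kj}=0$ and $|\bm\Lambda_\epsilon|=1$. With $t=\log(1/\delta)$, the square root in \eqref{eq:pen} equals $\sqrt{t/(2Nn)}$.

For each $k$, the supremum over $(\bm w_k,\bm\alpha_k)$ in Definition~\ref{def:rad} is $\lambda_k$ times a maximum of $2N$ variables, each with second moment at most $1/n$. Hence $\mathcal R_{\bm\Lambda}\le\sqrt{2N/n}$.

Let every device use the predictor $0$. Then $\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)$ is the mean of $Nn$ fair bits, so $G_n:=2\sqrt{Nn}\,\big(\frac12-\hat\Phi_{W,\bm\lambda,\bm\alpha}(\bm S)\big)$ converges in distribution to a standard normal variable $G$. If the square root is multiplied by $c$, then \eqref{eq:main} implies
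\[
G_n\le4\sqrt2\,N+c\sqrt{2t}+2N^{3/2}/\sqrt n.
\]
As $n\to\infty$, the probability that this fails tends to $p(t):=\mathbb P\big(G>4\sqrt2\,N+c\sqrt{2t}\big)$. Since $\log p(t)\sim-c^2t$ as $t\to\infty$, one can fix $t$ with $p(t)>e^{-t}=\delta$. The modified theorem is then false for all large $n$.

Finally, replacing $n_j$ by $n_j^2$ multiplies the square root by $n^{-1/2}$, which is less than $c$ for large $n$. That version therefore fails too. \qed

\end{document}
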